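# Limits of Greedy Min-Max Optimization: NP-Hardness for Quadratics and a Sharp Threshold on the Number of Tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

Keswani, Mangoubi, Sachdeva and Vishnoi defined an equilibrium for nonconvex-nonconcave min-max problems in which the max-player responds along paths that increase the loss at rate at least $\varepsilon$, and the min-player tests random proposals for a gain of $\delta$. Their algorithm runs in time polynomial in $1/\varepsilon$ and chooses its own tolerance $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$. We show that, on convex domains, neither feature can be removed.

First, finding an equilibrium is NP-hard when $\varepsilon$ is given in binary. This holds for quadratic losses on the unit cube, with one minimizing variable and all other accuracy and smoothness parameters constant. At high accuracy, the greedy equilibrium is therefore harder than the first-order equilibrium it was meant to replace, unless NP = coNP.

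Second, suppose that the loss is $b$-bounded and that $\varepsilon^\star$ must come from a given list. Every list of $\lceil 2b/\delta\rceil$ tolerances admits a dimension-independent algorithm. For every shorter list of sufficiently small tolerances, no finite query bound exists, even with one variable per player.

## 1 Introduction

Let $\mathcal X,\mathcal Y$ be closed convex sets, let $f:\mathcal X\times\mathcal Y\to[-b,b]$ have $L$-Lipschitz gradient, and consider
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}f(x,y).$$
Without convexity or concavity, even finding a first-order stationary point is PPAD-hard and requires exponentially many queries [4, 5].

Keswani et al. [1] proposed a different solution concept. Their max-player is greedy: it may follow any path along which $f$ grows at rate at least $\varepsilon$, which we call its *tolerance*. The min-player draws moves from a proposal distribution $Q$. A point is an equilibrium if the max-player cannot move, and if a proposal followed by the best greedy response lowers the loss by more than $\delta$ with probability at most $\omega$. The algorithm of [1] finds an equilibrium for *some* tolerance $\varepsilon^\star\in[\varepsilon/2,\varepsilon]$ with $\mathrm{poly}(b,L,1/\varepsilon,1/\delta,1/\omega)$ oracle calls.

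The tolerance determines which moves the max-player has, so changing it changes the game. This raises two questions. Can one approach a fully greedy max-player at a cost polynomial in $\log(1/\varepsilon)$? And can the user, rather than the algorithm, decide which game is solved?

**Our contributions.** Our first result is that finding an equilibrium is NP-hard for quadratic losses on $[0,1]\times[0,1]^d$ (Theorem 3.4). Here $b,L,\delta,\omega$ are absolute constants, and the algorithm may pick any $\varepsilon^\star\in(0,\varepsilon]$. The proposals may be uniform, Gaussian or stochastic gradient steps. An NP oracle also suffices, so the problem is polynomial-time equivalent to SAT. Under the Exponential Time Hypothesis (ETH), the running time must grow as a fixed power of $1/\varepsilon$ (Corollary 3.5).

Our second result determines how much freedom over $\varepsilon^\star$ an algorithm needs (Theorem 3.6). The algorithm of [1] raises its tolerance after every accepted step. We show that a supply of distinct tolerances is necessary for every algorithm, and that the exact number is $K=\lceil 2b/\delta\rceil$. For example, with $b=1$ and $\delta=0.1$, twenty permitted values always suffice, while nineteen small ones admit no finite query bound. Above the threshold, the query complexity is inversely proportional to the best separation of $K$ permitted values.

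**Discussion of equilibrium.** A search problem whose solutions always exist and can be checked efficiently is not NP-hard unless NP = coNP [9]. This applies to first-order min-max points. Greedy equilibria escape it because their definition refers to the set of points that the max-player can reach, which need not be efficiently checkable. In our reduction the min-player has a single variable and the max-player needs only a stationary point. The hardness comes from deciding whether a proposal would pay off.

**Discussion of assumptions.** The framework of [1] is defined on convex domains, while its main theorem is stated on $\mathbb R^d\times\mathbb R^d$. Our upper bound holds on all closed convex domains and uses exact oracles. Our two main lower bounds use boxes. For bounded losses on the whole space, one can satisfy the definition by minimizing $f$ in *both* variables. Corollary 3.7 shows that the query lower bound persists there as soon as such outputs are excluded.

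## 2 Related Work

**Greedy frameworks.** The closest works are [1] and its second-order predecessor by Mangoubi and Vishnoi [2]. Both let the algorithm choose $\varepsilon^\star$, and [2] points out that the first-order definition admits min-min points. We know of no earlier hardness result specific to either equilibrium. Our Algorithm 2 keeps the accept-reject loop and increasing tolerances of [1]. Its ascent step, modeled on Ekeland's variational principle [13], handles constraints without losing function value, which is what gives the exact threshold.

**First-order equilibria.** PPAD-hardness was proved for joint constraints in [3], for product constraints in [4], and for quadratic losses in [6, 7]. An exponential query lower bound appears in [5]. These results hold at inverse-polynomial accuracy, where greedy equilibria need only polynomially many queries. Theorem 3.4 shows that the comparison reverses at exponentially small accuracy.

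**Local search.** Johnson, Papadimitriou and Yannakakis [10] observed that predicting where a local search stops can be NP-hard, since the search can enumerate assignments. We use this idea, but must also handle algorithms that are free to return any equilibrium. Our quadratic simulation of a gate is a simplified form of the gadget of Fearnley, Goldberg, Hollender and Savani [8], who proved that finding KKT points of quadratics is CLS-complete. Finding exact local minimizers of quadratics over polytopes is NP-hard [11], and local Nash equilibria at very fine accuracy are $\mathrm{FP}^{\mathrm{NP}}$-complete [12]. Those two notions require stability against every deviation in a neighborhood, whereas here a constant fraction of proposals may be profitable.

## 3 Theoretical Results

### 3.1 Framework and Equilibrium

We recall the two definitions of [1]. Throughout, $\varepsilon,\delta>0$ and $0<\omega<1$.

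**Definition 3.1.** A continuous path $\gamma$ in $\mathcal Y$ is *$\varepsilon$-increasing* for $x$ if, at all but finitely many times, it is differentiable with $\|\gamma'\|\le1$ and $\frac{d}{dt}f(x,\gamma(t))\ge\varepsilon$. The set $P_\varepsilon(x,y)$ consists of $y$ and the endpoints of such paths started at $y$. We write
$$\mathcal L_\varepsilon(x,y)=\sup\{f(x,y'):y'\in P_\varepsilon(x,y)\}.$$

**Definition 3.2.** Let $Q_{x,y}$ be a distribution on steps $\Delta$ with $x+\Delta\in\mathcal X$. A point $(x,y)$ is an *$(\varepsilon,\delta,\omega,Q)$-equilibrium* if
$$P_\varepsilon(x,y)=\{y\},\tag{1}$$
$$\Pr_{\Delta\sim Q_{x,y}}\big[\mathcal L_\varepsilon(x+\Delta,y)<f(x,y)-\delta\big]\le\omega.\tag{2}$$

In [1], condition (1) is stated as "$y$ maximizes $f(x,\cdot)$ on $P_\varepsilon(x,y)$". The two forms agree because every nontrivial path strictly increases $f$.

Define the max-player's *slope* $s(x,y)$ as the least $s\ge0$ such that $\langle\nabla_yf(x,y),y'-y\rangle\le s\|y'-y\|$ for all $y'\in\mathcal Y$.

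**Lemma 3.3.** *If $s(x,y)<\varepsilon$, then (1) holds. If (1) holds, then $s(x,y)\le\varepsilon$.*

*Proof.* A nontrivial $\varepsilon$-increasing path from $y$ satisfies
$$\varepsilon t\le f(x,\gamma(t))-f(x,y)\le s(x,y)\,t+Lt^2/2$$
for all small $t>0$, so $s(x,y)\ge\varepsilon$. Conversely, if $s(x,y)>\varepsilon$, a short segment in a suitable feasible direction is $\varepsilon$-increasing. ∎

### 3.2 Hardness for Quadratic Losses

For $\mathcal X=[0,1]$, call $Q$ *$\omega$-spread* if, from every point, $x+\Delta$ falls in each of $[0,0.1]$ and $[0.9,1]$ with probability greater than $\omega$.

**Theorem 3.4 (NP-hardness).** *From a 3-CNF formula with $n$ variables and $m$ clauses, one can construct in polynomial time a rational $\varepsilon\ge2^{-O(n+m)}$ and a quadratic polynomial $f$ on $[0,1]\times[0,1]^d$, with $d=O(n+m)$, such that:*

1. *$f$ is $6$-bounded and has $8$-Lipschitz gradient.*
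2. *Suppose that the formula is satisfiable, $0<\varepsilon^\star\le\varepsilon$, $\delta\le1/20$, and $Q$ is $\omega$-spread. Then every $(\varepsilon^\star,\delta,\omega,Q)$-equilibrium encodes a satisfying assignment. For a rational point, decoding takes polynomial time.*

The theorem covers the following proposals, where steps are projected onto $[0,1]$:

- Redrawing $x$ uniformly, for $\omega<1/10$.
- Gaussian steps of variance $1/4$, for $\omega\le1/30$.
- Stochastic gradient steps with learning rate $1/16$, for $\omega<1/2$. Write $f$ as the average of $f+20x$ and $f-20x$. Our loss has $|\partial_xf|\le3$, so the step lands at $0$ or $1$ with equal probability.

Proposals of constant length are needed. If $\|\Delta\|\le\sqrt{\delta/L}$ always holds, then every exact first-order min-max point satisfies (1) and (2) by smoothness, and the barrier of [9] applies.

**Corollary 3.5.** *Fix $\delta=\omega=1/20$ and uniform proposals. Given a rational quadratic $f$ on $[0,1]\times[0,1]^d$ and $\varepsilon$ in binary, consider finding a rational equilibrium for some $\varepsilon^\star\in(0,\varepsilon]$. This problem always has a solution of polynomial size, and it is equivalent to SAT under polynomial-time Turing reductions. Under ETH, there is $c>0$ such that it cannot be solved in time $\varepsilon^{-c}\cdot\mathrm{poly}(\text{input length})$.*

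### 3.3 The Number of Tolerances

Assume $\delta<2b$, and set
$$K=\lceil2b/\delta\rceil,\qquad \kappa=2b-(K-1)\delta\in(0,\delta].$$
Let $E\subset(0,\infty)$ be a nonempty compact set of permitted tolerances, with minimum $\varepsilon_{\min}$ and maximum $\varepsilon$. Let $w(E)$ be the largest $w$ such that $E$ contains $K$ numbers at pairwise distance at least $w$. Put $w(E)=0$ if $|E|<K$.

A query returns the exact value and gradient of $f$ at a point. A randomized algorithm *succeeds with $E$* if, for every $b$-bounded $f$ with $L$-Lipschitz gradient, it returns with probability at least $2/3$ an $(\varepsilon^\star,\delta,\omega,Q)$-equilibrium for some $\varepsilon^\star\in E$.

**Theorem 3.6 (Sharp threshold).**

*(a) If $|E|\ge K$, then for all closed convex domains and all $Q$, Algorithm 2 succeeds with $E$. Its number of queries and samples is*
$$O\!\left(\frac{bL}{\varepsilon_{\min}^2}+\frac{K\log K}{\omega}\Big(1+\frac{bL}{\varepsilon_{\min}\,w(E)}\Big)\right).$$

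*(b) Suppose that $\omega<1/2$ and $\varepsilon\le\frac{\kappa}{50K}\sqrt{L/\delta}$. Let $\mathcal X=\mathcal Y=[0,D]$ with $D=3\kappa/(4\varepsilon)$, and let $Q$ redraw $x$ uniformly. Every algorithm that succeeds with $E$ using at most $T$ queries has*
$$T\ge\frac{\kappa L}{200K\,\varepsilon\,w(E)}-2.\tag{3}$$
*In particular, no finite $T$ suffices when $|E|<K$.*

For the window $E=[(1-\rho)\varepsilon,\varepsilon]$, the complexity is thus $\Theta(1/\rho)$ as $\rho\to0$ with the other parameters fixed as in (b).

**Algorithm 1: Ascend$(x,y;e,e')$, for $0<e<e'$.**

1. Set $r=(e'-e)/(3L)$ and $\bar e=(e+e')/2$.
2. Query $g=\nabla_yf(x,y)$. Let $y'$ maximize $\langle g,y'-y\rangle-\bar e\|y'-y\|$ over $y'\in\mathcal Y$ with $\|y'-y\|\le r$.
3. If $\|y'-y\|<r$, return $y'$. Otherwise set $y\leftarrow y'$ and go to line 2.

**Algorithm 2: Equilibrium with $K$ tolerances.**

1. Choose $\varepsilon_1<\dots<\varepsilon_K$ in $E$ with gaps at least $w(E)$.
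2. From any $(x_1,y_0)$, set $y_1=\text{Ascend}(x_1,y_0;\varepsilon_1/2,\varepsilon_1)$.
3. In stage $i=1,\dots,K-1$, make up to $\lceil\omega^{-1}\ln(10K)\rceil$ trials:
   - Draw $\Delta\sim Q_{x_i,y_i}$ and set $y'=\text{Ascend}(x_i+\Delta,y_i;\varepsilon_i,\varepsilon_{i+1})$.
   - If $f(x_i+\Delta,y')<f(x_i,y_i)-\delta$, accept $(x_{i+1},y_{i+1})=(x_i+\Delta,y')$ and end the stage.

   If no trial is accepted, return $(x_i,y_i)$ with $\varepsilon^\star=\varepsilon_i$.
4. Return $(x_K,y_K)$ with $\varepsilon^\star=\varepsilon_K$.

The lower bound has the following form in the unconstrained setting of [1].

**Corollary 3.7.** *Take the parameters of Theorem 3.6(b), but let $\mathcal X=\mathcal Y=\mathbb R$ and $Q=N(0,\sigma^2)$ with $\sigma\ge D$. For every algorithm whose query bound violates (3), there is a $b$-bounded $f$ with $L$-Lipschitz gradient such that:*

1. *$\max_yf(x,y)=b$ for every $x$, and $\min f\le-b+\delta$.*
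2. *With probability greater than $1/3$, the output either is an equilibrium for no tolerance in $E$, or has loss at most $\min f+\varepsilon^2/L$.*

In the second alternative, the max-player sits at nearly its worst possible point. This alternative cannot be dropped. On the whole space one may run gradient *descent* in $y$ until $\|\nabla_yf\|<\varepsilon$, accept a sampled proposal if it lowers $f$ by more than $\delta$ with $y$ fixed, and repeat. Since $f$ is bounded below and $\mathcal L_\varepsilon\ge f$, this reaches an equilibrium for the prescribed $\varepsilon$.

## 4 Proof Overview

**Theorem 3.4.** The max-player has a coordinate $t\in[0,1]$ whose position encodes an assignment. Its other coordinates evaluate the formula through a quadratic penalty. This penalty creates a barrier at a satisfying assignment, but exerts almost no force on $t$ at stationary points that encode other assignments.

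The min-player has a safe region near $x=0$, where $t$ is pushed back to $0$, and a risky region near $x=1$, where $t$ is pushed forward. The risky region is better if the max-player is stopped by a barrier, and worse if it reaches $t=1$. When the formula is satisfiable, the min-player therefore leaves the safe region for the risky one. It leaves every other stationary point that encodes a non-satisfying assignment for the safe region.

**Theorem 3.6.** For the upper bound, each accepted step uses one new tolerance and lowers the loss by more than $\delta$. At stage $K$, no further gain of $\delta$ is possible.

For the lower bound, we let the max-player climb a staircase with $K-1$ ledges, separated in height by slightly more than $\delta$. The slope of each ledge matches one permitted tolerance, except in a tiny hidden interval where it dips. By moving $x$, the min-player sends the max-player to the bottom, and the dip then stops its climb. Outside the hidden intervals, the max-player can rest only at points more than $\delta$ above that ledge. Every equilibrium therefore reveals a hidden interval.

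## 5 Proof of Theorem 3.4

**Setting parameters.** Let the variables be $\xi_1,\dots,\xi_n$. Each clause has exactly three literals, with repetition allowed. After adding one variable and one clause, we may assume that one clause is $\neg\xi_1\vee\neg\xi_1\vee\neg\xi_1$. Set
$$N=n+m+1,\qquad c_i=2\cdot4^{-i},\qquad \mu=4^{-n},\qquad \nu=\frac{\mu}{6m},$$
$$\lambda=\frac{\nu}{2\cdot3^N},\qquad B=\frac{\lambda\nu}{2},\qquad \eta=\frac{B}{2N},\qquad \varepsilon=\frac{\eta}{100\cdot3^N}.$$
Then $\varepsilon\ge2^{-O(n+m)}$, $\eta<10^{-4}$ and $N\varepsilon\le\lambda$. We write $a_+=\max(a,0)$.

### 5.1 Step 1: Encoding Assignments in One Coordinate

Take $t\in[0,1]$ and $z=(z_j^+,z_j^-)_{j\le N}\in[0,1]^{2N}$. For a literal $\ell$, let $z_\ell=z_i^+$ if $\ell=\xi_i$, and $z_\ell=z_i^-$ if $\ell=\neg\xi_i$. With $C_j$ the $j$th clause, define
$$a_1=t-c_1,\qquad a_i=\tfrac12(z_{i-1}^++z_{i-1}^-)-c_i\quad(2\le i\le n),$$
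$$a_{n+j}=\tfrac13\Big(\mu-\sum_{\ell\in C_j}z_\ell\Big)\quad(1\le j\le m),\qquad a_N=\nu-\frac1m\sum_{j=1}^mz_{n+j}^+.$$
Each $a_j$ is affine in $t$ and the $z_i^\pm$ with $i<j$. The absolute values of its linear coefficients sum to $1$, and $|a_j|\le1$ on the cube.

Given $t$, define the *exact values* $\bar a_j(t)$ and $\bar z_j^\pm(t)$ recursively by imposing $z_j^\pm=(\pm a_j)_+$. The assignment $\xi(t)$ sets $\xi_i$ to true exactly when $\bar a_i(t)>0$. It is computable in polynomial time from a rational $t$.

**Proposition 5.1.** *If $\xi(t)$ is not satisfying, then $\bar a_N(t)\le-\nu$. If the formula is satisfiable, then $\bar a_N(t^\circ)=\nu$ for some $t^\circ\in(0,1/2)$.*

*Proof.* If $\xi(t)$ falsifies $C_j$, then $\bar z_\ell=0$ for all $\ell\in C_j$. Hence $\bar z_{n+j}^+=\mu/3=2m\nu$, and $\bar a_N\le-\nu$.

Now write a satisfying assignment as signs $\chi_i\in\{\pm1\}$, so that $\chi_1=-1$. Put $\alpha_n=\chi_n\mu$ and $\alpha_{i-1}=2\chi_{i-1}(\alpha_i+c_i)$. Since $c_n=2\mu$ and $c_{i-1}=4c_i$, downward induction shows that $\alpha_i$ has sign $\chi_i$ and $\mu\le|\alpha_i|\le c_i-\mu$. Thus $t^\circ=\alpha_1+1/2$ lies in $(0,1/2)$.

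The recursion $\bar a_i=|\bar a_{i-1}|/2-c_i$ gives $\bar a_i(t^\circ)=\alpha_i$ for all $i\le n$. Every clause then has a literal with $\bar z_\ell\ge\mu$. So all $\bar z_{n+j}^+$ vanish, and $\bar a_N=\nu$. ∎

### 5.2 Step 2: A Quadratic Barrier

Define
$$r_j=z_j^+-z_j^--a_j,\qquad H_j=r_j^2+2z_j^+z_j^-,\qquad G(t,z)=-\frac12\sum_{j=1}^NH_j-\lambda z_N^+.$$
Note that $G\le0$ on the cube. Let $\theta_j=\max_\pm|z_j^\pm-(\pm a_j)_+|\le1$ be the error at gate $j$, and let $S=\sum_j\theta_j$. We have
$$|r_j|\le2\theta_j,\qquad \theta_j^2\le H_j\le6\theta_j.\tag{4}$$
The first bound follows from $a_j=(a_j)_+-(-a_j)_+$. The upper bound on $H_j$ also uses that one of $z_j^\pm$ is at most $\theta_j$. For the lower bound, if $a_j\ge0$ then $H_j=(z_j^+-a_j)^2+(z_j^-)^2+2a_jz_j^-$, and the other case is symmetric.

Since the absolute coefficients of each $a_j$ sum to $1$, induction on $j$ gives
$$|a_j-\bar a_j(t)|\le\sum_{i<j}\theta_i,\qquad |z_j^\pm-\bar z_j^\pm(t)|\le\sum_{i\le j}\theta_i.\tag{5}$$

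**Lemma 5.2.** *If the formula is satisfiable, then $G(t^\circ,z)\le-B$ for every $z$ in the cube.*

*Proof.* If $S\le\nu/2$, then (5) gives $z_N^+\ge\nu/2$, so $G\le-\lambda\nu/2=-B$. Otherwise, (4) and Cauchy–Schwarz give
$$G\le-\frac{S^2}{2N}\le-\frac{\nu^2}{8N}\le-B,$$
where the last step uses $3^N\ge2N$. ∎

Call a function $h$ on a unit cube *$\beta$-stationary* in the coordinate $v$ at a point if $\partial_vh\le\beta$ unless $v=1$, and $\partial_vh\ge-\beta$ unless $v=0$.

**Lemma 5.3.** *Suppose that $\xi(t)$ is not satisfying and that, at $(t,z)$, the function $G$ is $\beta$-stationary in every coordinate of $z$, where $0\le\beta\le\lambda$. Then $|G|$ and $|\partial_tG|$ are at most $2\cdot3^N\beta$.*

*Proof.* Let $v=z_j^\pm$ and $c=\pm a_j$, with matching signs. Differentiation gives $\partial_vG=c-v+F$, where
$$F=\sum_{i>j}r_i\,\partial_va_i-\lambda\,\mathbf 1[v\text{ is }z_N^+].$$
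By stationarity, $c-v\le\beta+|F|$ unless $v=1$, and $v-c\le\beta+|F|$ unless $v=0$. Since $c\le1$ and $v\in[0,1]$, this implies $|v-c_+|\le\beta+|F|$. By (4),
$$\theta_j\le\beta+\lambda\,\mathbf 1[j=N]+2\sum_{i>j}\theta_i.\tag{6}$$
The tail sums $S_j=\sum_{i\ge j}\theta_i$ therefore satisfy $S_j\le2\lambda+3S_{j+1}$, which gives $S\le3^N\lambda=\nu/2$.

Proposition 5.1 and (5) now give $a_N\le-\nu/2$. Hence
$$\partial_{z_N^+}G=a_N-z_N^+-\lambda<-\beta,$$
so $z_N^+=0=(a_N)_+$. The only coordinate affected by $\lambda$ thus has no error, and (6) holds without its $\lambda$ term. The same recursion now yields $S\le3^N\beta/2$. Finally, (4) gives $|G|\le3S$ and $|\partial_tG|=|r_1|\le2S$. ∎

### 5.3 Step 3: Every Equilibrium Encodes a Satisfying Assignment

*Proof of Theorem 3.4.* The max-player controls $y=(t,u,z)\in[0,1]^{2N+2}$. Let $p(x)=-(x-0.4)^2$ and
$$f(x,y)=p(x)+u\Big(x+t-\frac32\Big)+\eta(2x-1)t+\frac1NG(t,z).$$
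We have $|G|\le3N+1$ by (4). Also $\|\nabla^2G\|\le3N+1$, because $\|\nabla r_j\|^2\le3$. The first three terms of $f$ have total absolute value below $2$ and Hessian norm at most $2+\sqrt2+2\eta<4$. This proves part 1.

For part 2, let $(x,y)$ be an equilibrium and suppose that $\xi(t)$ is not satisfying. By Lemma 3.3, $f$ is $\varepsilon$-stationary in every coordinate of $y$. Lemma 5.3 with $\beta=N\varepsilon$ gives
$$|G|/N\le\eta/50,\qquad|\partial_tG|/N\le\eta/50.\tag{7}$$
The remaining derivatives are
$$\partial_uf=x+t-\tfrac32,\qquad\partial_tf=u+\eta(2x-1)+\partial_tG/N.$$

*Case 1: $x\le0.3$.* Here $\partial_uf\le-0.2$, so $u=0$. Then $\partial_tf\le-0.38\eta<-\varepsilon$, so $t=0$. By (7), $f(x',y)\ge p(x')-\eta/50$ for every $x'$. In particular, $f(x,y)\ge-0.16-\eta$.

Let $x'\in[0.9,1]$. Every $y'=(t',u',z')$ with $t'\le1/2$ satisfies
$$f(x',y')\le p(x')+\eta/2+G(t',z')/N.\tag{8}$$
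When $t'=t^\circ$, Lemma 5.2 bounds the right side by $p(x')-3\eta/2<f(x',y)$. A path from $y$ along which $f(x',\cdot)$ does not decrease therefore keeps $t'<t^\circ$. By (8),
$$\mathcal L_{\varepsilon^\star}(x',y)\le-0.25+\eta<f(x,y)-\delta.$$
Such an $x'$ is proposed with probability greater than $\omega$, contradicting (2).

*Case 2: $x>0.3$.* We first show that $f(x,y)\ge-0.03$.

If $x\le0.55$, then $p(x)\ge-0.0225$. The second term of $f$ is at least $-\varepsilon$, since either $u=0$ or $\partial_uf\ge-\varepsilon$. The last two terms total at least $-2\eta$.

If $x>0.55$, then $\partial_tf\ge0.08\eta>\varepsilon$, so $t=1$. Then $\partial_uf=x-1/2>\varepsilon$, so $u=1$. Hence $f(x,y)\ge p(x)+x-1/2-\eta$. The concave function $p(x)+x-1/2$ is positive at $0.55$ and at $1$, so the claim follows.

For $x'\in[0,0.1]$, every term of $f(x',\cdot)$ other than $p(x')$ is nonpositive on the whole cube. Thus
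$$\mathcal L_{\varepsilon^\star}(x',y)\le-0.09<f(x,y)-\delta,$$
again contradicting (2). So $\xi(t)$ is satisfying. ∎

The proof uses only that responses are nondecreasing. It therefore also applies if (2) is evaluated with a smaller tolerance than (1).

*Proof of Corollary 3.5.* To decide satisfiability, compute an equilibrium and test $\xi(t)$. Under ETH, the sparsification lemma [14] gives $c'>0$ such that 3-SAT cannot be solved in time $O(2^{c'(n+m)})$. Since $1/\varepsilon\le2^{O(n+m)}$, the time bound follows. Appendix A proves that solutions of polynomial size exist and can be found with an NP oracle. ∎

## 6 Proof of Theorem 3.6

### 6.1 Step 1: $K$ Tolerances Suffice

**Proposition 6.1.** *Ascend$(x,y;e,e')$ makes at most $1+6bL/(e(e'-e))$ queries and returns $y'\in P_e(x,y)$ with $s(x,y')<e'$.*

*Proof.* The maximum in line 2 is nonnegative, so $\langle g,y'-y\rangle\ge\bar e\|y'-y\|$. Along the segment from $y$ to $y'$, the loss therefore grows at rate at least $\bar e-Lr>e$. The segments form an $e$-increasing path. Each one except the last gains at least $er$, which bounds their number by $1+2b/(er)$.

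In the last iteration, the constraint $\|y'-y\|\le r$ is inactive. The objective of line 2 is concave, so $y'$ maximizes it on all of $\mathcal Y$. For every $y''\in\mathcal Y$, this gives
$$\langle g,y''-y'\rangle\le\bar e\big(\|y''-y\|-\|y'-y\|\big)\le\bar e\|y''-y'\|.$$
Hence $s(x,y')\le\bar e+Lr<e'$. ∎

*Proof of Theorem 3.6(a).* Proposition 6.1 gives the query bound and shows that $s(x_i,y_i)<\varepsilon_i$ at every stage. By Lemma 3.3, the output satisfies (1).

A trial in stage $i$ has $f(x_i+\Delta,y')\le\mathcal L_{\varepsilon_i}(x_i+\Delta,y_i)$. If $(x_i,y_i)$ violates (2) for $\varepsilon_i$, each trial is thus accepted with probability greater than $\omega$. All trials then fail with probability at most $1/(10K)$. By a union bound, line 3 returns a non-equilibrium with probability at most $1/10$.

If line 4 is reached, then $f(x_K,y_K)-\delta\le b-K\delta\le-b$. The event in (2) is then empty. ∎

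### 6.2 Step 2: Constructing the Staircase

**Setting parameters.** Fix $w\in(w(E),\varepsilon]$, and put
$$k=K-1,\qquad\Lambda=L/2,\qquad\tau=\sqrt{\delta/\Lambda},\qquad\ell=\frac{D}{12k}=\frac{\kappa}{16k\varepsilon}.$$
The hypothesis on $\varepsilon$ implies $\varepsilon\le\kappa/(32k\tau)$. Together with $\kappa\le\delta$, this gives
$$2\tau\le\ell,\qquad\frac{\varepsilon^2}{\Lambda}\le\frac{\kappa}{1024k^2},\qquad\frac{\varepsilon}{\Lambda}\le\ell.\tag{9}$$

Starting from $\max E$, repeatedly select the largest element of $E$ that is at least $w$ below the previous selection. Since $w>w(E)$, at most $k$ elements are selected. Repeating one if necessary, we obtain
$$0<e_1\le\dots\le e_k=\varepsilon,\qquad E\subseteq\bigcup_{i=1}^k(e_i-w,e_i].\tag{10}$$

Set $e_0=0$. Define a continuous function $g_0\ge0$ on $[0,D]$ by laying out, from left to right, three intervals for each $i=1,\dots,k$:

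- A *ramp* of length $(e_i-e_{i-1})/\Lambda$, on which $g_0$ rises linearly from $e_{i-1}$ to $e_i$.
- A *cliff* $[q_i,q_i+2\tau]$, on which $g_0(v)=e_i+\Lambda(\tau-|v-q_i-\tau|)$.
- A *ledge* of length $\ell$, on which $g_0=e_i$.

By (9), these intervals have total length at most $3k\ell=D/4$. Let $g_0=\varepsilon$ on the rest of $[0,D]$. Note that $g_0\ge e_i$ on $[q_i,D]$.

In each ledge, mark
$$M=\Big\lfloor\frac{\ell\Lambda}{4w}\Big\rfloor=\Big\lfloor\frac{\kappa L}{128k\varepsilon w}\Big\rfloor\ge1$$
disjoint *slots* of length $4w/\Lambda$, each open on the left and closed on the right. For $1\le j\le M$, let $U_j$ be the union of the $j$th slots of all ledges. Obtain $g_j$ from $g_0$ by adding, on each slot of $U_j$, a zigzag with slopes $\pm\Lambda$ that goes from $0$ up to $w$, down to $-w$, and back to $0$. For $0\le j\le M$, define
$$\phi_j(v)=\int_0^vg_j,\qquad f_j(x,y)=b-\phi_j(|x-y|).$$

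Outside $U_j$ we have $g_j=g_0$ and $\phi_j=\phi_0$. Everywhere, $\phi_0\le\phi_j\le\phi_0+w^2/\Lambda$. The function $\phi_0$ is nondecreasing, and
$$\phi_0(D)\le\varepsilon D+k\Lambda\tau^2=\tfrac34\kappa+k\delta=2b-\tfrac14\kappa.\tag{11}$$
By (9), each $f_j$ is therefore $b$-bounded. Since $g_j$ is $\Lambda$-Lipschitz and $g_j(0)=0$, the gradient of $f_j$ is $L$-Lipschitz.

### 6.3 Step 3: Every Equilibrium Lies in a Hidden Slot

**Lemma 6.2.** *Let $1\le j\le M$ and $e\in E$. Every $(e,\delta,\omega,Q)$-equilibrium $(x,y)$ of $f_j$ has $|x-y|\in U_j$.*

*Proof.* Let $i$ be the least index with $e\le e_i$. By (10), $e>e_i-w$. Suppose that $v=|x-y|\notin U_j$.

Assume first that $v>q_i$. Slots are closed on the right, so $g_j=g_0\ge e$ on a short interval ending at $v$. Moving $y$ toward $x$ is then $e$-increasing, contrary to (1). Hence $v\le q_i$, and
$$f_j(x,y)\ge b-\phi_0(q_i).$$

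In slot $j$ of ledge $i$, choose $v_1$ with $g_j(v_1)=\max(0,e_i-w)$. Then $|g_j|<e$ on a neighborhood of $v_1$. Let $x'$ satisfy $|x'-y|>D/4$. An $e$-increasing path $\gamma$ for $x'$ cannot spend an interval of time with $|x'-\gamma|$ in that neighborhood. If it starts at $y$, continuity therefore forces $|x'-\gamma|>v_1\ge q_i+2\tau$ throughout. Since $\phi_j\ge\phi_0$,
$$\mathcal L_e(x',y)\le b-\phi_0(q_i+2\tau)=b-\phi_0(q_i)-2\tau e_i-\delta<f_j(x,y)-\delta.$$
A uniform $x'$ has $|x'-y|>D/4$ with probability at least $1/2>\omega$. This contradicts (2). ∎

*Proof of Theorem 3.6(b).* Fix all randomness, including the proposals, whose law does not depend on $j$. Run the algorithm on $f_0$. The values of $|x-y|$ at its queries and its output meet at most $T+1$ of the disjoint sets $U_j$. For every other $j$, the run on $f_j$ is identical, and it fails by Lemma 6.2.

Averaging over the randomness and over $j$ gives $(T+1)/M\ge2/3$. Hence
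$$T\ge\frac{\kappa L}{192k\varepsilon w}-2.$$
Letting $w$ decrease to $w(E)$ proves (3). ∎

The lower bound is not caused by nonexistence. In one dimension, moving uphill is $e$-increasing until the path reaches the closure of $\{s<e\}$. Any point of $\{s<e\}$ at which $f_j$ is within $\delta$ of its infimum on that set is therefore an equilibrium.

## 7 Conclusion and Future Directions

On convex domains, the greedy framework is tractable only with both of the allowances made in [1]. The running time must depend polynomially on $1/\varepsilon$ under ETH, already for quadratics. The algorithm must also be free to choose among $\lceil2b/\delta\rceil$ tolerances.

The bounds in Theorem 3.6 match in the threshold and in $w(E)$, but not in the remaining parameters. The staircase functions are also not polynomials. It remains open whether, for quadratics on a box, a single prescribed tolerance of constant size can be met in polynomial time.

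## Appendix A. An NP Oracle Suffices

**Proposition A.1.** *Given a rational quadratic $f$ on a product of unit cubes and rational $\varepsilon,\delta\in(0,1]$, a polynomial-time algorithm with an NP oracle finds $e\in[\varepsilon/2,\varepsilon]$ and a rational point that is an $(e,\delta,\omega,Q)$-equilibrium for all $\omega$ and $Q$.*

*Proof.* Compute an integer $C\ge1$ that bounds $|f|$, $\|\nabla f\|$ and $L$. Set $J=\lceil\log_2(4C/\delta)\rceil$ and $w=2^{-J}\varepsilon/2$. Take a dyadic grid $\Gamma$, of polynomial bit length, such that rounding to $\Gamma$ moves a point by at most $\min(w,\delta)/(2C)$.

On a cube, $s^2$ is the sum of the squares of those partial derivatives in $y$ that do not point out of the cube, so it is efficiently computable. Rounding keeps every active constraint active. It therefore increases $s$ by at most $w/2$ and $f$ by at most $\delta/2$.

For $e\in[\varepsilon/2,\varepsilon]$, let
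$$V(e)=\min\{f(x,y):(x,y)\in\Gamma,\ s(x,y)<e\}.$$
The set is nonempty, since it contains the rounding of a global maximizer of $f$. Binary search with an NP oracle computes $V(e)$ and a minimizer. Bisect $[\varepsilon/2,\varepsilon]$ a total of $J$ times, each time keeping the half on which the nonincreasing function $V$ drops less. This produces $e$ with
$$V(e)-V(e+w)\le2C\cdot2^{-J}\le\delta/2.$$

Let $(x,y)$ attain $V(e)$. It satisfies (1) by Lemma 3.3. For any $x'$, Proposition 6.1 gives $y'\in P_e(x',y)$ with $s(x',y')<e+w/2$. Rounding $(x',y')$ shows that $V(e+w)\le f(x',y')+\delta/2$. Hence $\mathcal L_e(x',y)\ge f(x,y)-\delta$ for every $x'$, which implies (2). ∎

For $\varepsilon>1$ in Corollary 3.5, apply the proposition with $\varepsilon=1$.

## Appendix B. The Unconstrained Setting

*Proof of Corollary 3.7.* Let $D'=D+\varepsilon/\Lambda$. Extend each $g_j$ to $[0,D']$ by letting it fall linearly from $\varepsilon$ to $0$. Extend $\phi_j$ to an even, $2D'$-periodic function, and set $f_j(x,y)=b-\phi_j(x-y)$. The gradient remains $L$-Lipschitz.

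The extension adds $\varepsilon^2/(2\Lambda)=\varepsilon^2/L$ to the height, so $f_j$ remains $b$-bounded by (9) and (11). Since $\phi_0(D)-\phi_0(D/4)=9\kappa/16>w^2/\Lambda$, the maximum of $\phi_j$ is attained at $D'$. This maximum is at least $k\delta\ge2b-\delta$, and $\phi_j(0)=0$. This proves part 1.

Replace $|x-y|$ by $v=\operatorname{dist}(x-y,2D'\mathbb Z)$ in Section 6.3. By unimodality, the density of the proposal modulo $2D'$ is at most
$$\frac1{2D'}+\frac1{\sigma\sqrt{2\pi}}\le\frac{0.9}{D}.$$
A proposal therefore produces $v>D/4$ with probability at least $0.55$. The proof of Lemma 6.2 applies unchanged to points with $v\le D$. Thus every equilibrium has $v\in U_j$ or $v>D$, and in the latter case $f_j\le\min f_j+\varepsilon^2/L$.

If $T$ violates (3), choose $w>w(E)$ close enough to $w(E)$ that $(T+1)/M<2/3$. By the counting argument of Section 6.3, there is $j$ for which the output on $f_j$ has $v\in U_j$ with probability less than $2/3$. This proves part 2. ∎
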